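# The Price of Unknown Task Boundaries in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reinforcement learning problems consist of a long sequence of short tasks. Rao and Narasimhan proposed $m$-stage $\epsilon$-greedy exploration for such problems and studied it in deterministic environments with known task boundaries. We determine the sample complexity of their model, over all algorithms, in stochastic environments with arbitrarily many states and a realizable policy class. With known boundaries, $m$-stage exploration is minimax optimal up to a constant factor. With unknown boundaries, the problem is much harder. For horizon $T$ and tasks of fixed maximum length $n$, the minimax number of episodes is $T^{n+O(1)}$. As $n$ grows, this cost levels off at $T^{(1/2+o(1))\ln T/\ln\ln T}$. In particular, tasks of logarithmic length can be learned in polynomially many episodes if the environment is deterministic or the boundaries are known, but in general they cannot.

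## Introduction

Long episodes make exploration difficult, since an agent may need many correct actions before it sees any benefit. The usual hope is that the episode splits into short tasks, each ending with a reward that shows whether it was done well. Learning should then be exponential only in the length of one task.

Rao and Narasimhan (2021) formalize this hope with a *task-optimality* condition: at the end of every task, the optimal trajectory is strictly ahead of all others. For $m$ tasks of length $n$, they show that ordinary $\epsilon$-greedy can need on the order of $m^n$ episodes. To remove this factor they propose $m$-stage $\epsilon$-greedy, which anneals one task at a time. They suggest that stochastic environments behave similarly, and they ask about function approximation, tasks of unequal length, and an unknown number of tasks.

These questions share a difficulty. In a large stochastic environment, a learned policy is always wrong on a few episodes, and the agent may not know which. Task-optimality says little about what happens after a mistake. A small error in one place can therefore corrupt a decision elsewhere, and the errors may compound.

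In this paper, we show that the cost of this compounding is decided by whether the agent knows where the tasks end. Let $A$ be the number of actions, $\Pi$ a policy class containing the optimal policy, and $\tau=\ln T/\ln\ln T$. The table gives the episodes needed at a fixed accuracy and reward margin. Its last two rows take $A$ fixed and $|\Pi|\le 2^T$.

| Environment | Boundaries | Episodes |
|---|---|---|
| Deterministic | unknown | at most $2TA^n$ |
| Stochastic, reward at most 1 per task | known | $\Theta(mA^n\ln\lvert\Pi\rvert)$ |
| Stochastic, $n$ fixed | unknown | $T^{n+O(1)}$ |
| Stochastic, $\tau\le n=o(\tau\ln T)$ | unknown | $T^{(1/2+o(1))\tau}$ |

The last two rows are our main result. The third shows that growth like $m^n$, which looked like a defect of ordinary $\epsilon$-greedy, is forced on every algorithm once noise and unknown boundaries occur together.

## Related Work

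Simple exploration has been analyzed under several kinds of assumptions. Liu and Brunskill (2019) use properties of tabular dynamics. Dann et al. (2022) cover helpful intermediate rewards, assuming Bellman completeness and bounded Bellman eluder dimension. The effective horizon algorithms (Laidlaw, Russell, and Dragan 2023; Laidlaw et al. 2024) explore in stages. They assume that a lookahead of one fixed depth identifies optimal actions, and the stochastic version uses regression oracles. Malik et al. (2021) need only a realizable, regular policy class, but each mistake must lead to a visible failure state. In our setting mistakes are invisible and the right lookahead varies in an unknown way. In exchange, we keep the uniqueness of the optimal behavior assumed by Rao and Narasimhan.

A second line of work studies error amplification under policy realizability (Krishnamurthy, Li, and Sekhari 2025). Of these papers, (Li 2026) is the closest in technique. It obtains an $\exp(\Theta(\sqrt T))$ rate with resets by balancing search within blocks against amplification between them, and its lower bound uses locks at shrinking scales. Our Propositions 1 and 3 rest on a similar balance. Li et al. (2026) obtain a rate of $T^{\Theta(\tau)}$ for agnostic learning of classes with spanning capacity $T$. They restrict the policy class, whereas we restrict the rewards and allow any finite class.

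Finally, our algorithms borrow forward training (Ross and Bagnell 2010), backward policy search (Bagnell et al. 2003), and specialist or sleeping experts (Freund et al. 1997; Blum and Mansour 2007). The weight update is of Prod type (Cesa-Bianchi, Mansour, and Stoltz 2007; Gaillard, Stoltz, and van Erven 2014), with importance weights as in (Auer et al. 2002). We prove everything we use.

## Background

An episode of a Markov Decision Process (MDP) has $T$ steps. At step $s$ the agent sees a state, takes one of $A\ge2$ actions, and receives a reward $r_s\in[0,1]$. The initial state, transitions and rewards may be random. We take states and reward values to be countable, and no bound depends on their number.

The *history* $h_s$ is everything seen before action $s$. A policy maps histories to actions, possibly at random. We write $J_t(\pi)$ for the expectation of $r_1+\dots+r_t$ under $\pi$. A deterministic policy is *consistent* with a history or trajectory segment if it prescribes every action taken there.

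The learner is given a finite class $\Pi$ of deterministic policies, with $|\Pi|\ge2$. It plays $H$ episodes, each from the start, and outputs a policy, which need not belong to $\Pi$.

## m-Stage Exploration with Specialists

All our learners use one subroutine, which learns steps $s,\dots,t$ of an episode. Its purpose is to judge a hypothesis only on histories for which that hypothesis claims to be right.

A *call* has a finite set $G$ of experts, with positive weights $w$ summing to 1 (uniform unless stated otherwise). The history $h_s$ determines which experts are *awake*. Each awake expert proposes a deterministic policy for steps $s,\dots,t$. The total reward on these steps is at most $R$, where $R\ge1$.

The steps are played by a known sampling policy $\mu$. For a segment $\xi$, let $\mu(\xi)$ be the product of the probabilities that $\mu$ gives to its actions. We require $\mu(\xi)\ge1/B$ whenever an awake proposal is consistent with $\xi$. The parameter $\Delta\in(0,1]$ is the reward margin of Definition 2 below.

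**Algorithm 1: Specialist update.** Set $\lambda=\Delta/(4R)$ and repeat for $N$ episodes:

1. Generate $h_s$ by a fixed roll-in procedure. The procedure may *discard* the episode, in which case nothing is updated.
2. Play $\mu$, obtaining a segment $\xi$ and $Y=(r_s+\dots+r_t)/R$.
3. For each awake $g$, set $c_g=1/(B\mu(\xi))$ if its proposal is consistent with $\xi$, and $c_g=0$ otherwise.
4. Let $q$ be $w$ normalized over the awake experts, and let $\bar c=\sum_g q(g)c_g$.
5. For each awake $g$, multiply $w(g)$ by $1+\lambda Y(c_g-\bar c)$.

Afterwards, freeze one of the $N$ weight vectors used in step 4, chosen uniformly (an episode without an update counts its current vector). At $h_s$, the output policy draws an awake expert in proportion to the frozen weights and follows its proposal. If none is awake, it plays a fixed action.

The output of each call makes this draw with its own random seed, sampled afresh at the start of every episode. We regard the seeds as part of the history, so learned policies are deterministic functions of the history. The environment and the members of $\Pi$ ignore the seeds.

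**Definition 1** ($m$-stage learner). *Given tasks of lengths $n_1,\dots,n_m$ and an integer $\kappa$, stage $i$ lasts $\kappa A^{n_i}$ episodes. It uses $\epsilon=0$ on the first $i-1$ tasks, where it follows the outputs of the earlier stages, and $\epsilon=1$ afterwards. It runs Algorithm 1 on task $i$ with $G=\Pi$ and $B=A^{n_i}$. A policy is awake when it is consistent with the history, and it proposes itself. Each stage starts from the final weights of the previous one.*

This is the $m$-stage schedule with $\epsilon$ lowered in one step at the end of each stage.

## Environments

### Decoy Chain

We first explain why we do not use Q-learning. Take a chain in which one action sequence earns 1 at the end of each of $m$ tasks, and a wrong action ends all reward. At the first step, add a decoy branch on which actions do not matter. It pays 0 for the first task and 1 for each later task, so task-optimality still holds.

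Undiscounted Q-learning with backward updates values the decoy at $m-1$ after one visit. Once stage 1 ends, it always chooses the decoy, unless it has already solved $m-1$ tasks of the chain by chance. Thus the upper bound of Rao and Narasimhan (2021, Proposition 2) needs a change of learner to hold on their whole class. Definition 1 credits only the reward of the current task.

### Nested Locks

Our lower bound uses decisions between a safe action and a risky one. The risky action occasionally admits the agent to a lock, and it is correct exactly when that lock can pay. The lock is itself made of such decisions.

Let $L=\lceil\log_2T\rceil$, and let $k\ge1$ satisfy $4(k+1)(4L)^k\le T$. Group the steps into *rounds* of $k+1$ steps. Put

$$b_0=\Big\lfloor \frac{T}{2(k+1)(4L)^k}\Big\rfloor\ge2,\qquad b_j=(4L)^jb_0 .$$

We define nested intervals of time as follows.

- A *level-$j$ lock* consists of $L$ forks of level $j$, then $L$ forks of level $j-1$, and so on down to level 1, followed by $b_j$ *payout rounds*. A level-0 lock has only payout rounds.
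- A *level-$j$ fork* consists of one round followed by a level-$(j-1)$ lock.

The number $\ell_j$ of rounds before the payout of a level-$j$ lock satisfies $\ell_0=0$ and $\ell_j=L(1+\ell_{j-1}+b_{j-1})+\ell_{j-1}$. By induction $\ell_j\le b_j$, so a level-$k$ lock fits in $T$ steps. An episode is one such *outer lock*, followed by padding.

**Dynamics.** The agent starts in the outer lock, and it visits each fork of a lock it has entered. At the first step of a visited level-$j$ fork it plays *safe* (action 0) or *risky* (action 1). Risky admits it to the fork's lock with probability $p_j=2/b_{j-1}$. If it plays safe or is not admitted, it waits until the fork ends. At all other steps only action 0 is legal. An illegal action gives reward 0 at that step and all later ones. The state records the past actions and admissions.

**Rewards.** A secret $z$ assigns a bit $z_F$ to every fork $F$. The *score* $X_t$ is the sum of the following terms, each of which is 0 until stated otherwise.

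- Playing safe at a level-$j$ fork contributes $+1$ when $t$ is the $j$th step of a round of that fork. It contributes $-1$ at the other steps of the fork before the last, and 0 from the last step onward.
- Playing risky contributes $-1$ from the fork's last step onward.
- Each payout round of an entered lock contributes $+1$ from its last step onward, provided that every fork choice in the episode up to that round agrees with $z$.

Legal play earns $r_t=(3+X_t-X_{t-1})/5$, with $X_0=0$. During a fork played safe, only that fork's term changes. At other times, at most one fork and one payout round end. Hence $|X_t-X_{t-1}|\le2$ and $r_t\in[1/5,1]$.

Let $\pi_z$ play $z_F$ at each visited fork $F$, and 0 elsewhere. There are at most $2^T$ such policies.

## Theoretical Analysis

**Definition 2** (Stochastic task MDPs). *An MDP belongs to $\mathcal M(n,\Delta,\Pi)$ if there are a policy $\pi^*\in\Pi$ and times $0=t_0<t_1<\dots<t_m=T$, with $n_i=t_i-t_{i-1}\le n$, such that*

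$$J_t(\pi^*)-J_t(\pi)\ \ge\ \Delta\, P(\pi\text{ departs from }\pi^*\text{ by step }t)\tag{1}$$

*for every policy $\pi$ and every $t\in S=\{t_1,\dots,t_m\}$. We call the elements of $S$ checkpoints.*

To *depart* is to take an action other than $\pi^*(h_s)$. For deterministic MDPs with equal task lengths, (1) is the condition of Rao and Narasimhan, with $\Delta$ a lower bound on the lead of the optimal trajectory. Note that any $n$ consecutive steps contain a checkpoint.

The learner knows $T,n,\Delta$ and $\Pi$. Its *error* is the probability, over training and one test episode, that its output departs from $\pi^*$. The expected loss in return lies between $\Delta$ and $T$ times the error. We write $\eta\in(0,1)$ for the target error.

We prove four statements. In the first three, $S$ is unknown.

**Proposition 1.** *Let $L=\lceil\log_2T\rceil$, and let $1\le k\le n-1$ satisfy $4(k+1)(4L)^k\le T$. There is a class with $|\Pi|\le2^T$ such that any learner with error at most $1/2$ on $\mathcal M(n,1/5,\Pi)$ has*

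$$H+1\ \ge\ \frac12\prod_{i=1}^k\frac{T}{12(k+1)(4L)^i}.$$

*This holds even if the transitions are known and the rewards are deterministic.*

**Proposition 2.** *Some learner has error at most $\eta$ on $\mathcal M(n,\Delta,\Pi)$ with*

$$H\le n^2A^n(4T/\Delta)^{n+6}\,\frac{\ln|\Pi|}{\eta}.$$

**Proposition 3.** *Some learner has error at most $\eta$ on $\mathcal M(n,\Delta,\Pi)$ with*

$$H\le A^{(1+o(1))n}\big(\sqrt T/\Delta\big)^{(1+o(1))\tau}\,\frac{\ln|\Pi|}{\eta},$$

*where $o(1)\to0$ as $T\to\infty$, uniformly in the other parameters.*

**Proposition 4.** *Suppose $S$ is known and each task has total reward at most 1. Let $\Lambda=\sum_iA^{n_i}$. The $m$-stage learner has error at most $\eta$ with*

$$H=\Lambda\Big\lceil\frac{8\ln|\Pi|}{\Delta^2\eta}\Big\rceil .$$

*Conversely, let $m\ge2$ and $\Delta,\eta\le1/4$. For every integer $Q\ge(512\Lambda)^4$ there is a class of size $Q$ for which every learner needs $H\ge\Lambda\ln Q/(6000\Delta^2\eta)$.*

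Without the normalization of task rewards, the upper bound in Proposition 4 grows by a factor of at most $n^2$. The first three propositions give our main result.

**Theorem 1.** *Fix $A\ge2$, $\Delta\le1/5$ and $\eta\le1/2$. Let $H^*$ be the least number of episodes that suffices, with unknown checkpoints, for every class with $|\Pi|\le2^T$. As $T\to\infty$:*

1. *for fixed $n\ge2$, $\;T^{n-1-o(1)}\le H^*\le O(T^{n+7})$;*
2. *for $n\to\infty$ with $n=o(\tau)$, $\;H^*=T^{(1+o(1))n}$;*
3. *for $\tau\le n=o(\tau\ln T)$, $\;H^*=T^{(1/2+o(1))\tau}$.*

*Proof.* The logarithm of the bound in Proposition 1 is

$$k\ln T-\tfrac12k(k+1)\ln(4L)-O(k\ln 2k).$$

For the first two claims, take $k=n-1$ and use Proposition 2. For the third, take the largest admissible $k$, which is $(1-o(1))\tau$, and use Proposition 3. □

**Remark 1.** Randomness is essential to Theorem 1. In a deterministic MDP, store one action sequence of each length, starting with the empty sequence. For length $t$, try every extension of the stored sequences of lengths $\max(0,t-n),\dots,t-1$, and keep the one with the most reward up to step $t$. By induction the stored sequence is optimal at each checkpoint. This takes at most $2TA^n$ episodes.

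We now prove the propositions in order.

### Proposition 1: the lower bound

*Proof.* We use the nested locks, with $\Pi=\{\pi_z\}$ and $\pi^*=\pi_z$.

**Checkpoints.** Call a fork *live* if its bit and the bits of all forks containing it are 1. Call it a *dead end* if its bit is 0 and all forks containing it are live. Dead ends are disjoint, and $\pi_z$ visits only live forks and dead ends.

In a level-$j$ dead end, the checkpoints are the $j$th step of each round and the last step of the fork. Outside dead ends, they are the last step of each round and every padding step. The gaps are at most $k+1\le n$, and $T$ is a checkpoint.

**The margin.** Define a *generous score* in which the outer lock and the locks of live forks always pay when entered, and other locks never pay. It is at least the true score, with equality under $\pi_z$.

Let $F$ be a live fork or a dead end, and let $t$ be a checkpoint no earlier than its first step. Consider the generous terms arising in $F$, including nested ones. Let $y_F(t)$ be their expected sum at time $t$ under $\pi_z$, given a visit to $F$. We claim that $y_F(t)\ge0$, and that from any history visiting $F$, any legal play obtains in expectation at most

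$$y_F(t)-P(\text{it departs from }\pi_z\text{ within }F\text{ by step }t).\tag{2}$$

We use induction on the level $j$ of $F$.

Suppose $F$ is a dead end. If $t$ precedes its last step, then $t$ is the $j$th step of a round, and safe gives $+1$. Risky gives at most 0, because no lock in $F$ pays and all nested forks have lower levels. From the last step onward, safe gives 0 and risky gives at most $-1$. This proves the claim for $F$.

Suppose $F$ is live. Every fork $F'$ of its lock is live or a dead end, and

$$y_F(t)=-\mathbf 1\{F\text{ ends by }t\}+p_j\Big(\text{payout of its lock by }t+\sum_{F'\text{ begun by }t}y_{F'}(t)\Big).$$

By induction this is at least 0 before the last step, and at least $-1+p_jb_{j-1}=1$ from then on. No checkpoint in $F$ is the $j$th step of a round, so safe gives $-1$ and 0 in these two cases. Hence safe satisfies (2). After risky, (2) follows from the induction hypothesis and a union bound over the forks $F'$. Randomized choices are mixtures of these cases, so the claim holds.

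Summing (2) over the forks of the outer lock gives (1) with $\Delta=1/5$ for legal policies. For any other policy, replace its play from the first illegal action onward by legal play. This raises $J_t$ by at least $\frac15P(\text{an illegal action by step }t)$, and it lowers the departure probability by at most $P(\text{an illegal action by step }t)$. So (1) holds for all policies.

**Hardness.** Draw $z$ uniformly. Run the learner for $H$ training episodes and one test episode in a null environment with no payouts. This run is independent of $z$. Say that an episode *opens* a lock if it legally reaches that lock's payout rounds, having entered it, with all fork choices so far equal to $z$. The true and null runs can be coupled to agree until a lock is first opened. A test episode that follows $\pi_z$ opens the outer lock. The probability of success is therefore at most the probability that some null episode opens a lock.

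A lock is specified by the route to its payout. At each level $j\in\{1,\dots,k\}$, this route does one of two things:

- It enters the lock of the $i$th fork in a group of level-$j$ forks. This requires an admission, of probability $p_j$, and $i$ correct bits.
- It passes a whole group of level-$j$ forks. This requires $L$ correct bits.

All these bits are distinct and independent of the null run. Summing over routes, one episode opens a lock with probability at most

$$\prod_{j=1}^k\Big(p_j\sum_{i=1}^L2^{-i}+2^{-L}\Big)\le\prod_{j=1}^k\frac3{b_{j-1}},$$

since $2^{-L}\le1/T\le1/b_{j-1}$. Success with probability $1/2$ thus requires $H+1\ge\frac12\prod_{j=0}^{k-1}(b_j/3)$. Finally, $b_j\ge T/\big(4(k+1)(4L)^{k-j}\big)$. □

### The specialist lemma

The upper bounds share the following guarantee. Its expectations are conditional on all training before the call.

**Lemma 1.** *Consider a call of Algorithm 1 whose last step $t$ is a checkpoint. Let $g^*$ be an expert that is awake only when $\pi^*$ is consistent with $h_s$. On a fresh roll-in, let $\hat g$ be the expert drawn by the output. Let $I$ indicate that the roll-in is not discarded, $g^*$ is awake, and $\hat g$ and $g^*$ make different proposals. Let $d(g)$ be the probability, given $h_s$, that the proposal of $g$ departs from $\pi^*$. Then*

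$$\mathbb E[I\,d(\hat g)]\le\frac{3R}{\Delta}\,\mathbb E[I\,d(g^*)]+\frac{8BR^2\,\Gamma}{\Delta^2N},\tag{3}$$

*where $\Gamma$ is the expected increase of $\ln w(g^*)$ during the call. With uniform initial weights, $\Gamma\le\ln|G|$.*

*Proof.* The update preserves the total weight, which gives the last claim.

Fix the current weights and a kept history $h_s$ at which $g^*$ is awake. Let $V(g)$ and $V^*$ be the expected rewards on steps $s,\dots,t$ under the proposal of $g$ and under $\pi^*$. Apply (1) to the policy that follows $\pi^*$, except that it switches to this proposal on reaching $h_s$ (with the seeds held fixed). This gives $V^*-V(g)\ge\Delta d(g)$. Coupling $g^*$ with $\pi^*$ until they disagree gives $V^*-V(g^*)\le Rd(g^*)$.

Let $d(g,g^*)$ be the probability that the two proposals ever disagree. It is at most $d(g)+d(g^*)$. The importance weights satisfy

$$\mathbb E[Yc_g]=\frac{V(g)}{BR},\qquad \mathbb E|c_g-c_{g^*}|=\frac{2d(g,g^*)}B .$$

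We have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $(c_{g^*}-\bar c)^2\le\sum_gq(g)|c_{g^*}-c_g|$. Since $2\lambda R=\Delta/2$, the expected increase of $\ln w(g^*)$ is at least

$$\frac{\lambda}{BR}\sum_gq(g)\Big[V(g^*)-V(g)-\frac\Delta2d(g,g^*)\Big].$$

The bracket is 0 if the proposals coincide. Otherwise it is at least

$$\Delta d(g)-Rd(g^*)-\frac\Delta2\big(d(g)+d(g^*)\big)\ \ge\ \frac\Delta2\Big(d(g)-\frac{3R}\Delta d(g^*)\Big).$$

The weight of $g^*$ does not change in other episodes. Now sum over the $N$ episodes. The output uses the weights of a uniformly chosen episode, and $\lambda\Delta/(2BR)=\Delta^2/(8BR^2)$, so (3) follows. □

### Proposition 2: short tasks

We learn one policy $f_t$ for every time $t$, meant to agree with $\pi^*$ on steps $1,\dots,t$ in case $t$ is a checkpoint. Each use of (3) may multiply an error by $3T/\Delta$. The key point is that two competing actions must divide the possible checkpoints between them. This limits the depth of the multiplication to $n-1$.

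*Proof.* We construct $f_1,\dots,f_T$ in order, each from its last step backward. Every call uses $R=T$ and the same $N$.

**Roll-ins.** For $t>n$, let $U=\{t-n,\dots,t-1\}$. To generate $h_s$ with $s\le t-n+1$, pick $u\in U$ uniformly and follow $f_u$. Discard the episode unless $u$ is the smallest element of $U$ whose policy is consistent with $h_s$. Write $\mathbb E^*$ and $P^*$ for an episode played by $\pi^*$, with the seeds drawn as usual. For any function $\phi\ge0$,

$$\mathbb E\big[\mathbf 1\{\text{kept, }\pi^*\text{ consistent}\}\,\phi(h_s)\big]=\frac1n\,\mathbb E^*\big[\mathbf 1\{\text{some }f_u,\ u\in U,\text{ consistent}\}\,\phi(h_s)\big].\tag{4}$$

**The last steps.** Learn the last $\min(n,t)$ steps of $f_t$ in one call, with uniform actions, $B=A^n$ and $G=\Pi$. A policy is awake when consistent, and it proposes itself. For $t\le n$ the call starts at step 1 and discards nothing.

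**Earlier steps.** Let $W(h_s)$ be the set of $u\ge s$ such that $f_u$ is consistent with $h_s$. Partition it into the sets

$$W(h_s,a)=\{u\in W(h_s):f_u(h_s)=a\}.$$

For $s\le t-n$, a *window* of $(s,t)$ is a set of $n$ consecutive integers in $[s,t-1]$. An action $a$ is *viable* if $W(h_s,a)$ meets every window. The pair $(s,t)$ is *contested* at $h_s$ if at least two actions are viable. Its *rank* is then the largest number of elements of $W(h_s)$ in one window, which lies in $\{2,\dots,n\}$. These notions involve only the policies $f_u$ with $u<t$.

For $s=t-n,\dots,1$, define $f_t(h_s)$ as follows. If $(s,t)$ is not contested, play the viable action, or a fixed action if there is none. For the contested histories, make one call for each rank $j$, on steps $s,\dots,t$. Its experts are the pairs $(\theta,C)$ with $\theta\in\Pi$ and $C\subseteq\{1,\dots,t-1\}$. Such an expert is awake when:

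- $(s,t)$ is contested with rank $j$;
- $\theta$ is consistent with $h_s$;
- $f_u(h_{s'})=\theta(h_{s'})$ for all $u\in C$ and $s'\le\min(s,u)$.

It proposes the action $\theta(h_s)$, followed by the part of $f_t$ already constructed. The sampling policy plays a uniform action followed by $f_t$, so $B=A$. Let $f_t(h_s)$ be the first action of the call's output. The learner finally returns $f_T$.

**Primary mistakes.** Consider a trajectory of $\pi^*$. A pair $(s,t)$ with $s\le t$ and $t\in S$ is a *mistake* if $f_t(h_s)\ne\pi^*(h_s)$. It is *clean* if there is no mistake $(s',u)$ with $s'\le s$ and $u<t$. A clean mistake is *primary*. If there is any mistake, one with the smallest $t$ is primary.

If $(s,t)$ is clean and $s\le t-n$, then $W(h_s,\pi^*(h_s))$ contains $S\cap[s,t-1]$, so $\pi^*(h_s)$ is viable. A primary mistake with $s\le t-n$ is therefore contested, and it has a rank. We give rank 1 to primary mistakes with $s>t-n$.

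Let $(s,t)$ be a primary mistake of rank $j\ge2$. We need three facts.

*(a) Every primary mistake $(s',t')$ with $s'>s$ and $t'\le t$ has rank less than $j$.* This is clear if its rank is 1. Otherwise, each window of $(s',t')$ is a window of $(s,t)$. It therefore contains an element of $W(h_s,a)$ for a viable $a\ne\pi^*(h_s)$. Since $W(h_{s'})\subseteq W(h_s,\pi^*(h_s))$, the window contains at most $j-1$ elements of $W(h_{s'})$.

*(b) No other primary mistake has rank $j$.* Take two distinct primary mistakes $(s_1,u_1)$ and $(s_2,u_2)$ with $s_1\le s_2$. Cleanliness forces $s_1<s_2$ and $u_2\le u_1$. By (a), they cannot both have rank $j$.

*(c) If there is a mistake $(s'',t)$ with $s''>s$, then some primary mistake has rank less than $j$.* Among the mistakes $(s',t')$ with $s'>s$ and $t'\le t$, take one with the smallest $t'$. A mistake with a smaller second coordinate cannot occur after step $s$, by minimality. It cannot occur at or before step $s$, because $(s,t)$ is clean. So $(s',t')$ is primary, and (a) applies.

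**The error recursion.** Let $E_j$ be the event that some primary mistake has rank at most $j$. Probabilities now also average over training. In every call, the last term of (3) is at most

$$\delta=\frac{8A^nT^2\ln(2^T|\Pi|)}{\Delta^2N}.$$

If $(s,t)$ is clean and $t>n$, then $U$ contains a checkpoint $u$, and $f_u$ is consistent with $h_{\min(s,t-n+1)}$. So the indicator on the right of (4) equals 1 on all the events considered below.

For each checkpoint $t$, apply Lemma 1 to the call for the last steps of $f_t$, with $g^*=\pi^*$. Here $d(g^*)=0$, so (4) gives $P^*(E_1)\le nT\delta$.

For $j\ge2$, let $D_{s,t}$ be the event that $(s,t)$ is a primary mistake of rank $j$. In the corresponding call, take $g^*=(\pi^*,S\cap[1,t-1])$. On a trajectory of $\pi^*$, this expert is awake exactly when $(s,t)$ is clean and contested with rank $j$. A different proposal departs at once, so $d(\hat g)=1$ when $I=1$. Also, $d(g^*)$ is the conditional probability of a later mistake $(s'',t)$. Lemma 1, (4) and (c) give

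$$P^*(D_{s,t})\le\frac{3T}\Delta P^*(D_{s,t}\cap E_{j-1})+n\delta .$$

By (b), the events $D_{s,t}$ are disjoint. Summing over $(s,t)$ and adding $P^*(E_{j-1})$ gives

$$P^*(E_j)\le\frac{4T}\Delta P^*(E_{j-1})+nT^2\delta .$$

The error of $f_T$ is thus at most $P^*(E_n)\le2nT^2(4T/\Delta)^{n-1}\delta$. Take the least $N$ that makes this at most $\eta$. There are at most $nT^2$ calls, and $\ln(2^T|\Pi|)\le2T\ln|\Pi|$. Hence

$$H\le\frac{64\,n^2T^7A^n(4T/\Delta)^{n-1}\ln|\Pi|}{\Delta^2\eta},$$

which implies the stated bound. □

### Proposition 3: longer tasks

For larger $n$, we limit the depth of the multiplication by guessing a few checkpoints at each time scale.

*Proof.* Let $T$ be large. In this proof, put $L=\lceil\ln T/(\ln\ln T)^2\rceil$ and $K=\lceil\ln T/\ln L\rceil$, so that $K=(1+o(1))\tau$.

**The procedure.** A level-$\ell$ procedure receives an interval $(u,v]$ of length at most $nL^\ell$ and a roll-in policy $\rho$ for the first $u$ steps. It returns a policy for $(u,v]$. At level 0 it makes one call with uniform actions and $G=\Pi$, in which consistent policies are awake and propose themselves.

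At level $\ell\ge1$, consider the grid points $u+inL^{\ell-1}$ strictly between $u$ and $v$. There are at most $L-1$ of them. For each grid point $p$, a *guess* chooses one cut in $(p-n,p]$ and one in $[p,p+n)$, both within $[u,v]$. Keep the guesses that divide $(u,v]$ into pieces of length at most $nL^{\ell-1}$. Cutting at the grid points is one such guess. There are at most $n^{2L}$ guesses, each with at most $2L$ pieces.

For each guess $\gamma$, learn its pieces from left to right at level $\ell-1$. The roll-in for a piece is $\rho$ followed by the policies for the earlier pieces. Let $\sigma_\gamma$ be the concatenation of the results.

Then make one call on $(u,v]$, with roll-in $\rho$ and experts $(\theta,\gamma)$ for $\theta\in\Pi$. Such an expert is awake when $\theta$ is consistent with $h_{u+1}$, and it proposes $\sigma_\gamma$. The sampling policy follows a uniformly chosen $\sigma_\gamma$, so $\mu(\xi)$ is the fraction of guesses consistent with $\xi$. We may take $B=n^{2L}$ and $R=nL^\ell$. Return the output of this call.

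The learner runs level $K$ on $(0,T]$, with the same $N$ in every call.

**The error.** The *loss* of a procedure is the probability that $\rho$ agrees with $\pi^*$ through step $u$ and the returned policy then departs. Let $e_\ell$ be the supremum of the expected loss at level $\ell$, over all $\rho$ and all admissible $u,v\in S\cup\{0\}$. In every call, the last term of (3) is at most

$$\delta=\frac{8A^nn^{2L}(nL^K)^2\ln(n^{2L}|\Pi|)}{\Delta^2N}.$$

Lemma 1 with $g^*=\pi^*$ gives $e_0\le\delta$.

For $\ell\ge1$, let $\gamma^*$ cut at the nearest elements of $S\cup\{0\}$ on both sides of each grid point. Each piece is then a single task or lies within a grid cell, so this guess is kept. The loss of $\sigma_{\gamma^*}$ is the sum of the losses of its pieces, which has expectation at most $2Le_{\ell-1}$. Apply Lemma 1 with $g^*=(\pi^*,\gamma^*)$. When $g^*$ is awake and $I=0$, we have $d(\hat g)=d(g^*)$. Therefore

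$$e_\ell\le\frac{3nL^\ell}\Delta\cdot2Le_{\ell-1}+\delta,\qquad\text{and so}\qquad e_K\le\delta\prod_{\ell=1}^K\frac{7nL^{\ell+1}}\Delta .$$

**The cost.** There are at most $2(2Ln^{2L})^K$ calls. Taking the least $N$ that makes the last bound at most $\eta$, we obtain

$$\ln\frac{H\eta}{A^n\ln|\Pi|}\le\frac{K^2}2\ln L+(K+2)\ln\frac1\Delta+O(KL\ln2n).$$

The first term is $(1/2+o(1))\tau\ln T$. Since $KL=O(\ln^2T/(\ln\ln T)^3)$, the last term is $o(\tau\ln T)$ when $n\le\ln^2T$, and $o(n)$ otherwise. □

### Proposition 4: known boundaries

*Proof of the upper bound.* Let $e_i$ be the probability that the final policy first departs during task $i$. Apply Lemma 1 to stage $i$, with $g^*=\pi^*$, $R=1$ and $N=\kappa B$. Since $d(g^*)=0$, we get $e_i\le8\Gamma_i/(\Delta^2\kappa)$, where $\Gamma_i$ is the expected increase of $\ln w(\pi^*)$ in that stage. The weights carry over between stages, so $\sum_i\Gamma_i\le\ln|\Pi|$. Taking $\kappa=\lceil8\ln|\Pi|/(\Delta^2\eta)\rceil$ gives $\sum_ie_i\le\eta$. □

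*Proof of the lower bound.* A *cell* is a task together with an action sequence for it that is not all zeros. There are $D=\Lambda-m$ cells, and $D\ge\Lambda/2\ge2$.

With probability $4\eta$, the initial state displays independent uniform cells $x_1,\dots,x_Q$. Otherwise it is blank. Later states also record the actions so far. Policy $\pi_\theta$ plays the sequence of $x_\theta$ in that cell's task and 0 elsewhere. In blank episodes it always plays 0.

The *probe* of an episode is the first cell that the agent plays, if any. Each task ends with a Bernoulli reward, of mean $1/2$ for the all-zero sequence and $1/2-\Delta$ otherwise. Environment $\theta$ makes one exception: a probe equal to $x_\theta$ has mean $1/2+\Delta$. No play has a higher mean than $\pi_\theta$ in any task, and the first departure loses at least $\Delta$. So (1) holds with $\pi^*=\pi_\theta$.

Let $P_0$ be the law without the exception. Let $Z_\theta$ be the likelihood ratio of environment $\theta$ against $P_0$, stopped on first reaching $M=Q^{1/8}$ or more. It changes only when the probe is $x_\theta$. It is then multiplied by a factor of at most 3, whose mean under $P_0$ is 1 and whose variance is $4\Delta^2/(1/4-\Delta^2)\le22\Delta^2$. In particular, $Z_\theta\le3M$.

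For numbers $y_\theta\in[0,y]$ independent of the displayed cells,

$$\mathbb E\max_{c}\frac1Q\sum_\theta y_\theta\mathbf 1\{x_\theta=c\}\le\frac1{DQ}\sum_\theta y_\theta+\frac y{\sqrt Q}.\tag{5}$$

Indeed, the $D$ quantities being maximized have the first term as their common mean, and their variances sum to at most $y^2/Q$.

Let $\Psi_h=\frac1Q\sum_\theta\mathbb E_0Z_\theta^2$ after $h$ episodes. Then $\Psi_0=1$ and $\Psi_h\ge1$. Applying (5) with $y_\theta=Z_\theta^2$, and using $9M^2/\sqrt Q\le1/D$, gives

$$\Psi_{h+1}\le\Psi_h+88\Delta^2\eta\,\frac{\Psi_h+1}D,\qquad\text{so}\qquad\Psi_H\le e^{176\Delta^2\eta H/D}.$$

In environment $\theta$, the ratio stops during training with probability $\mathbb E_0[Z_\theta\mathbf 1\{Z_\theta\ge M\}]\le\mathbb E_0Z_\theta^2/M$. Given the training data and the displayed cells, the law of the test probe does not depend on $\theta$. On the event that the ratio has not stopped, change measure to $P_0$ and apply (5) with $y_\theta=Z_\theta$. Averaged over $\theta$, a nonblank test episode probes $x_\theta$ with probability at most

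$$\frac{\Psi_H}M+\frac1D+\frac{3M}{\sqrt Q}\le\frac{\Psi_H}M+\frac{13}{24}.$$

Error at most $\eta$ requires this probability to be at least $3/4$. Hence $\Psi_H\ge5M/24\ge Q^{1/16}$, and $H\ge D\ln Q/(2816\Delta^2\eta)$. Since $D\ge\Lambda/2$, the claim follows. □

The linear annealing of Rao and Narasimhan costs at most an additional factor $O(n)$. In the first $1/(n+1)$ of each stage we have $\epsilon\ge n/(n+1)$, so every action sequence for the current task has probability at least $1/(eA^{n_i})$. Lemma 1 does not require $\mu$ to be the same in each episode, so it applies to these episodes with $B=eA^{n_i}$.

## Discussion

Our results show that a sequence of short tasks is not always easy to learn. If the agent knows where the tasks end, a fixed $m$-stage schedule with the specialist update matches every adaptive method up to a constant. If it does not know, the cost in a stochastic environment can be superpolynomial, even with a constant margin and tasks of logarithmic length. For the designer of an environment, announcing when a subgoal is scored can therefore matter a great deal, even when the rewards stay the same.

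Several questions remain. For fixed $n$, we determine the exponent of $T$ only up to an additive constant. For $n\sim\alpha\tau$ with $0<\alpha<1$, our bounds place the exponent between $(\alpha-\alpha^2/2)\tau$ and $\min(\alpha,1/2)\tau$ to first order, and these differ by a factor of at most $4/3$. Our learners enumerate their experts, so the results concern episodes and not computation. Finally, Definition 2 excludes ties between optimal actions, and it would be interesting to know how much harder ties make the problem.

## References

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1).

Bagnell, J. A.; Kakade, S. M.; Schneider, J. G.; and Ng, A. Y. 2003. Policy search by dynamic programming. In *Advances in Neural Information Processing Systems*.

Blum, A.; and Mansour, Y. 2007. From external to internal regret. *Journal of Machine Learning Research* 8.

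Cesa-Bianchi, N.; Mansour, Y.; and Stoltz, G. 2007. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

Dann, C.; Mansour, Y.; Mohri, M.; Sekhari, A.; and Sridharan, K. 2022. Guarantees for epsilon-greedy reinforcement learning with function approximation. In *International Conference on Machine Learning*.

Freund, Y.; Schapire, R. E.; Singer, Y.; and Warmuth, M. K. 1997. Using and combining predictors that specialize. In *ACM Symposium on Theory of Computing*.

Gaillard, P.; Stoltz, G.; and van Erven, T. 2014. A second-order bound with excess losses. In *Conference on Learning Theory*.

Krishnamurthy, A.; Li, G.; and Sekhari, A. 2025. The role of environment access in agnostic reinforcement learning. In *Conference on Learning Theory*.

Laidlaw, C.; Russell, S.; and Dragan, A. 2023. Bridging RL theory and practice with the effective horizon. In *Advances in Neural Information Processing Systems*.

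Laidlaw, C.; Zhu, B.; Russell, S.; and Dragan, A. 2024. The effective horizon explains deep RL performance in stochastic environments. In *International Conference on Learning Representations*.

Li, Gaoyuan; Liang, Y.; Shan, H.; Wang, X.; Chen, Z.; and Xin, J. 2026. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. *arXiv:2612.24588*.

Li, Gene. 2026. The sample complexity of policy learning with $\mu$-resets. *arXiv:2608.07772*.

Liu, Y.; and Brunskill, E. 2019. When simple exploration is sample efficient: Identifying sufficient conditions for random exploration to yield PAC RL algorithms. Preprint.

Malik, D.; Pacchiano, A.; Srinivasan, V.; and Li, Y. 2021. Sample efficient reinforcement learning in continuous state spaces: A perspective beyond linearity. In *International Conference on Machine Learning*.

Rao, R.; and Narasimhan, K. 2021. m-Stage epsilon-greedy exploration for reinforcement learning.

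Ross, S.; and Bagnell, J. A. 2010. Efficient reductions for imitation learning. In *International Conference on Artificial Intelligence and Statistics*.
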